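# Nonparametric relative error estimation for censored data without inverse moment conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $T>0$ be a lifetime, right censored by an independent variable $C$, and let $X\in\mathbb R^d$ be a covariate. The known uniform rates for regression under the mean squared relative error require $T$ to be bounded away from zero, or to have inverse moments of high order. We assume instead that the conditional distribution function has, at the origin, a finite expansion in unknown, covariate-dependent powers of $t$, with a remainder of order $t^q$. No inverse moment needs to be finite. For smoothness $\beta$ and $q>2+2\beta/d$, we construct an estimator that converges uniformly and almost surely at the optimal rate $(\log n/n)^{\beta/(2\beta+d)}$. This covers Weibull, gamma and log-logistic lifetimes of every shape. For every $q>2$ the minimax exponent is $\min\{\beta/(2\beta+d),(q-2)/(2q-2)\}$, so the threshold on $q$ cannot be lowered.

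*Keywords:* Censored data. Inverse moments. Kaplan–Meier estimator. Minimax rate. Relative error regression. Uniform almost sure convergence.

## 1 Introduction

Let $(X_i,T_i)_{i\ge1}$ be independent copies of a pair $(X,T)$, where $X\in\mathbb R^d$ has density $f$ and $T>0$ has distribution function (d.f.) $F$. Relative error regression predicts $T$ at $X=x$ by the number $r(x)$ that minimizes
$$a\longmapsto \mathbb E\Big[\Big(\frac{T-a}{T}\Big)^2\,\Big|\,X=x\Big].\tag{1.1}$$
Put $\bar r_\ell(x)=f(x)\mathbb E[T^{-\ell}\mid X=x]$ for $\ell=1,2$. Then
$$r(x)=\bar r_1(x)/\bar r_2(x)\ \text{ if }\bar r_2(x)<\infty,\qquad r(x)=0\ \text{ otherwise}.\tag{1.2}$$
The first case is due to Park and Stefanski (1998). In the second, every $a\ne0$ has infinite risk. Jones et al. (2008) studied kernel estimators of $r$ for complete data.

Under right censoring by a variable $C$ with d.f. $G$, one observes $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbf 1\{T_i\le C_i\}$. Bouhadjera, Ould Saïd and Remita (2019), called BOR below, smooth the synthetic data $\delta_iY_i^{-\ell}/\bar G_n(Y_i)$, where $\bar G_n$ is the Kaplan–Meier estimator of $\bar G=1-G$. Their Theorem 1 and the remark after it bound the uniform error, for bandwidth $h_n$, by
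$$O_{a.s.}\Big\{\max\Big(\big(\log n/(nh_n^{d+1})\big)^{1/2},\,h_n^2\Big)\Big\}.$$
They assume that $T^{-1}$ is bounded, that the upper endpoint $\tau_F$ of $F$ is finite, and that $\bar G(\tau_F)>0$.

The factor $h_n^{d+1}$ can be replaced by $h_n^d$, which gives the classical rate $(\log n/n)^{2/(4+d)}$ of Stone (1982). For bounded transforms of $T$, Maillot and Viallon (2009) even obtain the exact constant of the stochastic term. The later work of Bouhadjera and Ould Saïd (2019, 2020), on mixing data and on local linear fits, keeps the bound on $T^{-1}$.

That bound excludes Weibull, gamma and log-logistic lifetimes. For these laws $\mathbb P(T\le t\mid X=x)$ is of order $t^{k(x)}$ near zero, where $k(x)$ is the shape, so only inverse moments of order below $k(x)$ are finite. General results help only when the shape is large.

- At the optimal bandwidth, Theorem 2 of Einmahl and Mason (2005), applied to the uncensored response $T^{-2}$, requires an inverse moment of order $4+d$.
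- Robust regression methods reach classical rates under a finite variance (Ben-Hamou and Guyader, 2023; Li and Neykov, 2026). Here that means an inverse moment of order 4.
- With fewer moments, the rates available from moment conditions alone are slower (Devroye et al., 2016; Baraud and Maillard, 2025).

This paper obtains the classical rate for every shape. The difficult range is $2<k(x)\le4$, where $r(x)>0$ but the synthetic data have infinite variance. The result is uniform even when $k(\cdot)$ crosses the value 2, where $r$ falls to zero and is in general not differentiable. The hypotheses are weaker than those of BOR, and they determine the minimax exponent exactly.

The method extrapolates the law of the small lifetimes. Without covariates, extrapolation was used to estimate heavy-tailed means by Peng (2001) and Johansson (2003), in tail models like that of Hall and Welsh (1984). A related bias correction appears in Ma and Wang (2020). We also borrow the following ideas:

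- cancelling unknown geometric terms by a linear filter (Prony's method; Shanks, 1955; Goldenshluger and Nemirovski, 1997);
- estimation under multiscale constraints (Nemirovski, 1985);
- treating smaller corrections at coarser resolution (as in Giles, 2008);
- the martingale approach to the Kaplan–Meier estimator (Gill, 1980).

The new point is that $r$ can be recovered at the full nonparametric rate without accurate estimates of the exponents or coefficients of the expansion.

Section 2 defines the estimator, and Section 3 states the hypotheses and results. Examples are in Section 4 and proofs in Section 5.

## 2 Definition of the new estimator

We work on $\mathcal C=[0,1]^d$. Fix $\beta>0$ and $q>2$, and let $s$ be the largest integer smaller than $\beta$. The Hölder norm $\|g\|_\beta$ on $\mathcal C$ is the sum of the sup norms of the derivatives of order at most $s$ and the $(\beta-s)$-Hölder seminorms of those of order $s$. It is submultiplicative up to a constant. Write
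$$\varepsilon=\frac{\log n}{n},\qquad \rho=\frac{\beta}{2\beta+d}.$$

Split the time axis into $I_0=(1,\infty)$ and $I_j=(2^{-j},2^{1-j}]$, $j\ge1$. Put
$$\mu_{\ell,j}(x)=f(x)\,\mathbb E\big[(2^jT)^{-\ell}\mathbf 1\{T\in I_j\}\mid X=x\big],\qquad\text{so that}\quad \bar r_\ell=\sum_{j\ge0}2^{j\ell}\mu_{\ell,j}.\tag{2.1}$$
If the conditional d.f. were exactly $c(x)t^{k(x)}$ on $(0,1]$, then $(\mu_{\ell,j})_{j\ge1}$ would be geometric with ratio $2^{-k(x)}$. Multiplying its generating function by $1-2^{-k(x)}z$ would leave a polynomial. The next definition allows several powers and a remainder.

**Definition.** Let $L\ge1$ be an integer. Take functions $\lambda_1,\dots,\lambda_L:\mathcal C\to[0,1]$ and $\mu_{\ell,j}:\mathcal C\to[0,\infty)$, for $\ell=1,2$ and $j\ge0$. Set $\lambda=\max_m\lambda_m$ and, as power series in $z$,
$$A(z)=\prod_{m=1}^L(1-\lambda_mz),\qquad N_\ell(z)=A(z)\sum_{j\ge0}\mu_{\ell,j}z^j=\sum_{j\ge0}\nu_{\ell,j}z^j .$$
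These functions form a *system of size $L$* if
$$\|\lambda_m\|_\beta\le L,\qquad \|\nu_{\ell,j}\|_\beta\le L2^{-jq}\qquad\text{for all } m,\ell,j,\tag{2.2}$$
and if, at every point of $\mathcal C$,
$$N_2(z)\ge1/L\qquad\text{whenever }0\le z\le4\text{ and }z\lambda\le1.\tag{2.3}$$

Adding functions $\lambda_m=0$ turns a system into one of any larger size.

The *ratio* of a system is defined by (1.2), with $\bar r_\ell=\sum_j2^{j\ell}\mu_{\ell,j}$. It equals
$$\frac{N_1(2)}{A(2)}\cdot\frac{A(4)}{N_2(4)}\quad\text{where }\lambda<\tfrac14,\qquad\qquad 0\quad\text{where }\lambda\ge\tfrac14.\tag{2.4}$$
Indeed, $\sum_j\mu_{\ell,j}z^j=N_\ell(z)/A(z)$ for $|z|<\min(1/\lambda,2^q)$. If $\lambda\ge1/4$, then (2.3) shows that the series with $\ell=2$ tends to infinity as $z\uparrow1/\lambda\le4$, so $\bar r_2=\infty$.

We compare systems with the data on dyadic cubes. Let $Q\subset\mathcal C$ be such a cube, with lower corner $x_Q$ and side $h$, where $h^d\ge1/n$. For a multi-index with $|\alpha|\le2s$, let
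$$e_{Q,\alpha}(x)=\big((x-x_Q)/h\big)^\alpha\,\mathbf 1_Q(x)\in[0,1].$$
For $\ell=1,2$ and $0\le j\le\log_2n$, where $\log_2$ is the binary logarithm, define
$$S_{\ell,j}(Q,\alpha)=\frac1n\sum_{i=1}^n\min\Big\{\frac{\delta_i\,e_{Q,\alpha}(X_i)\,(2^jY_i)^{-\ell}\,\mathbf 1\{Y_i\in I_j\}}{\bar G_n(Y_i-)},\ v_j\Big\}.$$
Here $v_0=(h^d/\varepsilon)^{1/2}$, $v_j=\infty$ for $j\ge1$, and
$$\bar G_n(t-)=\prod_{i:\,Y_i<t}\Big(1-\frac{1-\delta_i}{\#\{l:Y_l\ge Y_i\}}\Big).$$

A system of size $L$ is *accepted at level $L$* if, for all these $\ell,j,Q,\alpha$,
$$\Big|S_{\ell,j}(Q,\alpha)-\int e_{Q,\alpha}\,\mu_{\ell,j}\Big|\le L^2\Big(\sqrt{\varepsilon\,\pi_j(Q)}+\varepsilon\Big),\qquad\text{where }\pi_j(Q)=\int_Q\mu_{2,j}.\tag{2.5}$$

**The estimator.** Let $\hat L$ be the smallest level at which some system is accepted. Then $\hat r_n$ is the ratio of a system accepted at level $\hat L$.

Such a level exists, because any fixed system is accepted once $L$ is large. The systems of size $L$ form a compact metrizable set under uniform convergence of each component, and (2.5) is a closed condition. Hence the choice can be made measurably. The estimator uses only $\beta$ and $q$.

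## 3 Hypotheses and main results

The following hypotheses involve an integer $L$, which need not be known.

**C.**

- *i)* $C$ takes values in $(-\infty,+\infty]$ and is independent of $(X,T)$. The d.f.s $F$ and $G$ are continuous.
- *ii)* $\bar G(1)\ge1/L$, and $f(x)\,\mathbb E\big[T^{-2}\mathbf 1\{T>1\}/\bar G(T)\mid X=x\big]\le L$ on $\mathcal C$.

**D.** There are functions $\lambda_1,\dots,\lambda_L$ that form a system of size $L$ together with the functions (2.1). We call it the *true system*. Its ratio is $r$.

For $0\le k<q$, let $\mathcal P(L,k)$ be the set of laws satisfying **C** and **D** with $\lambda\le2^{-k}$. The value $k=0$ imposes no further restriction. For $k>0$, the conditional inverse moments of order below $k$ are finite.

### 3.1 Discussions on the hypotheses

1. The hypotheses of BOR imply **C** and **D** with $\beta=2$ and any $q$. Choose the unit of time so that $T>1$. Then $\mu_{\ell,0}=\bar r_\ell$, all other $\mu_{\ell,j}$ vanish, and we take $A=1$. Condition (2.2) becomes their smoothness hypothesis D *i)*, and (2.3) becomes their lower bound D *iii)* on $\bar r_2$. Their condition $\bar G(\tau_F)>0$ gives **C** *ii)*. Their compact set can be covered by finitely many cubes on which these properties hold.

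2. Condition (2.2) holds when the conditional d.f. has an expansion in powers of $t$ with a remainder of order $t^q$; see Proposition 1. The number of powers, their exponents and their coefficients are all unknown.

3. Condition (2.3) cannot be dropped. Let $X$ be uniform on $\mathcal C$, and let $T$ be independent of $X$ and uniform on $(1,2]$, so that $r>1$. Mix in, with weight $n^{-2}$, the law with d.f. $t^2$ on $(0,1]$. Then (2.2) still holds with a fixed $L$, and $r$ becomes $0$. Yet the law of the sample moves by at most $1/n$ in total variation.

4. Hypothesis **C** *ii)* allows unbounded lifetimes and $\bar G(\tau_F)=0$.

### 3.2 Results

**Theorem 1.** *Under **C** and **D**, with $q>2+2\beta/d$,*
$$\sup_{x\in\mathcal C}|\hat r_n(x)-r(x)|=O_{a.s.}\Big\{\Big(\frac{\log n}{n}\Big)^{\beta/(2\beta+d)}\Big\}\qquad\text{as }n\to\infty.$$

The same estimator has a rate for every $q>2$, and it benefits from inverse moments when they exist. Put
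$$\bar k=\max(k,2),\qquad \theta=\frac{q-2}{2q-\bar k}.$$

**Theorem 2.** *Let $0\le k<q$ and $0<\theta_0<\theta$. There are $c$ and $n_0$, depending only on $d,\beta,q,L,k,\theta_0$, such that for $n\ge n_0$,*
$$\sup_{P\in\mathcal P(L,k)}P\Big(\sup_{\mathcal C}|\hat r_n-r|>c\max(\varepsilon^{\rho},\varepsilon^{\theta_0})\Big)\le n^{-2}.$$
*In particular, the bound is $c\,\varepsilon^\rho$ when $(q-2)d>(4-\bar k)\beta$, which is the condition $\theta>\rho$.*

**Theorem 3.** *Let $0\le k<q$, and fix any continuous $G$ with $\bar G(2)>0$. For all sufficiently large $L$ there is $c>0$ such that, for large $n$,*
$$\inf_{\tilde r_n}\ \sup_P\ P\Big(\sup_{\mathcal C}|\tilde r_n-r|\ge c\max(\varepsilon^{\rho},n^{-\theta})\Big)\ge\frac14 .$$
*The supremum is over the laws in $\mathcal P(L,k)$ with censoring d.f. $G$. The infimum is over all estimators, including those that know $G$.*

**Remark 1.** The minimax exponent is therefore $\min(\rho,\theta)$. When $\theta>\rho$, the two bounds agree up to a constant. When $\theta\le\rho$, we claim only that the exponents agree. For $k\le2$, no estimator attains the classical rate if $q<2+2\beta/d$.

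**Remark 2.** For $k>2$, the exponent $\theta$ tends to $1-2/k$ as $q\downarrow k$. This is the exponent for estimating a mean with $k/2$ moments, and it is close to $0$ when $k$ is close to 2. As $q\to\infty$, $\theta$ tends to $1/2$ whatever the value of $k$.

**Remark 3.** The estimator is the solution of a feasibility problem. We make no claim about its computational cost or its limit distribution.

### 3.3 Confidence band

Suppose that a valid $L$ is known, and enlarge it if necessary to the absolute constant $L_0$ of Lemma 2. At each $x$, take the interval spanned by the ratios of all systems accepted at level $L$. By Lemmas 2 and 4, for large $n$ and with probability at least $1-n^{-2}$, this band contains the whole graph of $r$ and has width $O(\max(\varepsilon^\rho,\varepsilon^{\theta_0}))$.

### 3.4 Complete data

Taking $C=+\infty$ gives the three theorems for uncensored observations. To our knowledge they are new in that case too.

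## 4 Examples

**Proposition 1.** *Suppose that $\|\mu_{\ell,0}\|_\beta\le B$ for $\ell=1,2$, that $\mu_{2,0}\ge1/B$, and that for $0<t\le1$,*
$$f(x)\,\mathbb P(T\le t\mid X=x)=\sum_{m=1}^pc_m(x)\,t^{k_m(x)}+W(t,x),\tag{4.1}$$
*where $k_m>0$, $\|c_m\|_\beta\le B$, $\|k_m\|_\beta\le B$ and $\|W(t,\cdot)\|_\beta\le Bt^q$. Suppose also that one of the following holds on $\mathcal C$:*

*(a) $k_m\ge2+1/B$ for all $m$;*

*(b) $k_m\ge k_1+1/B$ for $m\ge2$, and the joint density satisfies $f_{T,X}(t,x)\ge t^{k_1(x)-1}/B$ for $0<t\le1$.*

*Then **D** holds with $\lambda_m=2^{-k_m}$ for $m\le p$, and with $L$ depending only on $B,p,q,\beta,d$.*

In the examples, the design density $f$, the shape $k(\cdot)$ and the scale $\sigma(\cdot)$ are positive $\beta$-Hölder functions on $\mathcal C$. We use the bound
$$\|t^{k(\cdot)}\|_\beta=O\big(t^{\min k}(1+|\log t|)^{s+1}\big),\qquad 0<t\le1.$$

**Weibull and log-logistic lifetimes.** The conditional d.f. is $1-e^{-y}$ or $y/(1+y)$, with $y=(t/\sigma(x))^{k(x)}$. Taylor's formula in $y$ gives (4.1) with $k_m=mk$, as soon as $(p+1)\min k>q$. Condition (b) holds, and $\mu_{\ell,0}/f$ is a positive smooth function of $(k,\sigma)$. So **D** holds for every $q$, and Theorem 1 applies under **C**.

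In the Weibull case,
$$r(x)=\sigma(x)\,\frac{\Gamma(1-1/k(x))}{\Gamma(1-2/k(x))}\ \text{ if }k(x)>2,\qquad r(x)=0\ \text{ otherwise}.$$
For $d=1$ and $\beta=2$, any $q>6$ gives the rate $(\log n/n)^{2/5}$ for every shape function.

**A nonparametric family containing the gamma laws.** Let $f_{T,X}(t,x)=t^{k(x)-1}g(t,x)$ for $t\le1$, with $g$ bounded away from zero. Assume that $\sup_t\|\partial_t^ig(t,\cdot)\|_\beta<\infty$ for $i\le p$, where $p+\min k>q$. Taylor's formula in $t$ gives (4.1) with $k_m=k+m-1$, and (b) holds. On $T>1$, hypothesis **D** then needs only the two conditions on $\mu_{\ell,0}$.

**Mixtures.** Finite mixtures of these laws, with $\beta$-Hölder weights and all shapes above 2, satisfy (a). The shapes may cross and the weights may vanish.

## 5 Auxiliary results and proofs

Throughout, $n$ is large. In Lemmas 1 and 2 the constants $c_1,c_2,\dots$ are absolute. In Lemmas 3 and 4, $\lesssim$ hides constants depending only on $d,\beta,q,L,k,\theta_0$.

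### Proof of Theorems 1 and 2

We first show that the true system is accepted with high probability. We then show that any other accepted system has nearly the same ratio.

The $Y_i$ are almost surely distinct. Order them as $Y_{[1]}>\dots>Y_{[n]}$, and put $\chi_i=1-\delta_{[i]}$. Let $i_n$ be the smallest power of two exceeding $40\log n$. For $i\geq2$ define
$$\varrho_i=\bar G(Y_{[i]})\Big/\prod_{l=i}^n(1-\chi_l/l).$$
For an uncensored observation, $\varrho_i=\bar G(Y_{[i]})/\bar G_n(Y_{[i]}-)$.

**Lemma 1.** *Under **C** i), with probability at least $1-n^{-3}$,*
$$\max_{i>i_n}\varrho_i\le5\qquad\text{and}\qquad\sum_{i>i_n}(\varrho_i-1)^2\le c_1\log n .$$

*Proof.* Let $H=-\log\bar G$, set $H(Y_{[n+1]})=0$, and put
$$\xi_l=\chi_l-l\big(H(Y_{[l]})-H(Y_{[l+1]})\big).$$
We may write $C_i=\inf\{t:H(t)\ge E_i\}$ with independent standard exponential variables $E_i$. Condition on all the pairs $(X_i,T_i)$ and on the history up to $Y_{[l+1]}$. By lack of memory,
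$$\xi_l=\mathbf 1\{E<a\}-\min(E,a),$$
where $E$ is standard exponential and $a\in[0,\infty]$ is fixed by the conditioning.

Direct integration gives $\mathbb E\big[(1+u)^{\mathbf 1\{E<a\}}e^{-u\min(E,a)}\big]=1$ for $u>-1$. Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\mathbb E[e^{u\xi_l}\mid\text{past}]\le e^{u^2},\qquad|u|\le1/2.\tag{5.1}$$
Also, $0\le-\log(1-1/l)-1/l\le l^{-2}$ for $l\ge2$, so
$$\Big|\log\varrho_i-\sum_{l\ge i}\xi_l/l\Big|\le2/i.\tag{5.2}$$

For $i_n\le2^g<n$, let $B_g=\{l\le n:2^g<l\le2^{g+1}\}$ and
$$U_g=\max_{i\in B_g}\Big|\sum_{l\in B_g,\ l\ge i}\xi_l/l\Big|.$$
We have $\sum_{l\in B_g}l^{-2}\le2^{-g}$. For $0<y\le1$, apply the maximal inequality to the exponential supermartingales given by (5.1), with $u=\pm2^{g-1}y/l$. Conditionally on the blocks with larger index, this gives
$$\mathbb P(U_g>y)\le2\exp(-2^gy^2/4).$$
Hence $V_g=2^g\min(U_g,1)^2$ satisfies $\mathbb E[e^{V_g/8}\mid\text{past}]\le3$. There are at most $\log_2n$ blocks, so
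$$\mathbb P\Big(\sum_gV_g>40\log n\Big)\le3^{\log_2n}n^{-5}\le n^{-3}.$$

Outside this event every $U_g$ is below 1, because $2^g>40\log n$. Thus $\sum_g2^gU_g^2\le40\log n$. For $i\in B_g$, the sum in (5.2) is at most $\sum_{g'\ge g}U_{g'}$ in absolute value, and this is at most $\sqrt2$ by the Cauchy–Schwarz inequality. Therefore $|\log\varrho_i|\le3/2$, which gives $\varrho_i\le5$ and $|\varrho_i-1|\le5|\log\varrho_i|$.

Finally, Young's convolution inequality gives
$$\sum_g2^g\Big(\sum_{g'\ge g}U_{g'}\Big)^2\le(1-2^{-1/2})^{-2}\sum_g2^gU_g^2 .$$
Together with (5.2), this proves the second bound. ∎

**Lemma 2.** *There is an absolute constant $L_0$ such that, under **C** and **D** with $L\ge L_0$, the true system is accepted at level $L$ with probability at least $1-n^{-2}$.*

*Proof.* Fix $\ell,j,Q,\alpha$, and let $\varphi(x,t)=e_{Q,\alpha}(x)(2^jt)^{-\ell}\mathbf 1\{t\in I_j\}$. Put
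$$Z_i=\frac{\delta_i\varphi(X_i,Y_i)}{\bar G(Y_i)},\qquad \hat Z_i=\frac{\delta_i\varphi(X_i,Y_i)}{\bar G_n(Y_i-)}.$$
By **C**, we have $\mathbb EZ_1=\int e_{Q,\alpha}\mu_{\ell,j}$ and $\sigma^2:=\mathbb EZ_1^2=\mathbb E[\varphi^2(X,T)/\bar G(T)]$.

Fix $v>0$. By Bernstein's inequality, outside an event of probability $4n^{-5}$,
$$\Big|\frac1n\sum_iZ_i\wedge v-\mathbb E[Z_1\wedge v]\Big|\le c_2(\sigma\sqrt\varepsilon+v\varepsilon),\qquad\frac1n\sum_i(Z_i\wedge v)^2\le c_2(\sigma^2+v^2\varepsilon).$$
For all $\varrho,z\ge0$ we have $|(\varrho z)\wedge v-z\wedge v|\le|\varrho-1|(z\wedge v)$. Work on the event of Lemma 1. When $Z_i$ is replaced by $\hat Z_i$, the $i_n$ largest observations change the truncated mean by at most $vi_n/n$. For the other observations we use the Cauchy–Schwarz inequality. This yields
$$\Big|\frac1n\sum_i\hat Z_i\wedge v-\mathbb EZ_1\Big|\le c_3(\sigma\sqrt\varepsilon+v\varepsilon)+\mathbb E(Z_1-v)_+ .\tag{5.3}$$

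*Case $j=0$.* By **C** *ii)*, $\sigma^2\le Lh^d$. By (2.3) at $z=0$, $h^d\le L\pi_0(Q)$. Take $v=v_0$ and use $\mathbb E(Z_1-v)_+\le\sigma^2/v$. The right side of (5.3) is then at most $c_4L^{3/2}\sqrt{\varepsilon\pi_0(Q)}$.

*Case $j\ge1$.* Here $Z_i\le L$ and $\sigma^2\le L\pi_j(Q)$. Moreover $\mathbb P(Y>1)\ge\bar G(1)\int_{\mathcal C}\mu_{2,0}\ge L^{-2}$. So, except with exponentially small probability, more than $i_n$ observations exceed 1. Lemma 1 then gives $\hat Z_i\le5L$ for all $i$. With $v=5L$ the truncation is inactive, and the right side of (5.3) is at most $c_4L(\sqrt{\varepsilon\pi_j(Q)}+\varepsilon)$.

In both cases (2.5) holds once $L$ exceeds an absolute constant. There are $O(n\log n)$ constraints, so a union bound completes the proof. ∎

Now consider two systems of size $L$, and mark the quantities of the second by primes. Put $\Delta_{\ell,j}=\mu_{\ell,j}-\mu'_{\ell,j}$, and define $R_{\ell,j}$ by
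$$\sum_jR_{\ell,j}z^j=A'(z)N_\ell(z)-A(z)N'_\ell(z)=A(z)A'(z)\sum_j\Delta_{\ell,j}z^j.\tag{5.4}$$
Write $AA'=\sum_{i=0}^{2L}p_iz^i$, where $p_0=1$ and $\|p_i\|_\beta\lesssim1$. The two expressions in (5.4) give
$$\|R_{\ell,j}\|_\beta\lesssim2^{-jq},\qquad R_{\ell,j}=\sum_{i=0}^{2L}p_i\Delta_{\ell,j-i},\tag{5.5}$$
where terms with a negative index are zero. Let
$$\mathcal E(x)=\max_{\ell=1,2}\sum_{j\ge0}4^j|R_{\ell,j}(x)|.$$

**Lemma 3.** *At each point of $\mathcal C$, the two ratios satisfy $|r-r'|\lesssim\mathcal E$. If $\lambda<1/4\le\lambda'$ at that point, then also*
$$1-\frac1{4\lambda'}\le(L\mathcal E)^{1/L}.$$

*Proof.* We use (2.4). If $\lambda,\lambda'\ge1/4$, both ratios vanish.

Where $\lambda<1/4$, we have $A(2)\ge2^{-L}$, $|N_1(2)|\le2L$ and $0<A(4)/N_2(4)\le L$. So both factors in (2.4) are bounded. If also $\lambda'<1/4$, then
$$\Big|\frac{N_1(2)}{A(2)}-\frac{N_1'(2)}{A'(2)}\Big|\le4^L\mathcal E,\qquad\Big|\frac{A(4)}{N_2(4)}-\frac{A'(4)}{N_2'(4)}\Big|\le L^2\mathcal E,$$
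and the first claim follows.

Suppose next that $\lambda<1/4\le\lambda'$, and evaluate (5.4) at $z_*=1/\lambda'\in[1,4]$ with $\ell=2$. Since $A'(z_*)=0$ and $N_2'(z_*)\ge1/L$, we get $A(z_*)\le L\mathcal E$. The function $A$ is nonincreasing on $[0,4]$, so
$$|r-r'|=r\lesssim A(4)\le A(z_*)\le L\mathcal E.$$
The second claim follows from $A(z_*)\ge(1-z_*/4)^L$. The remaining case is symmetric. ∎

The next lemma is deterministic and is the main step.

**Lemma 4.** *Suppose that two systems of size $L$ are accepted at level $L$, and that the first has $\lambda\le2^{-k}$. Then*
$$\sup_{\mathcal C}|r-r'|\lesssim\varepsilon^\rho+\varepsilon^{\theta_0}.$$

*Proof.* For $\tau\in(0,1)$ and $0<\zeta<\rho\tau$, set
$$w=2^{2-\zeta},\qquad\kappa=\bar k-\zeta,\qquad\gamma=2q-\kappa,\qquad\theta_1=\frac{q-2}{\gamma}.$$
Then $\kappa<q$ and $\gamma>2$. Fix $\tau$ and $\zeta$ so small that $(1-\tau)\theta_1\ge\theta_0$.

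*Step 1: what acceptance gives.* Apply (2.5) to both systems with $\ell=2$ and $\alpha=0$. This gives
$$\pi_j'(Q)\le\pi_j(Q)+L^2\Big(\sqrt{\varepsilon\pi_j(Q)}+\sqrt{\varepsilon\pi'_j(Q)}+2\varepsilon\Big),$$
and hence $\pi_j'(Q)\lesssim\pi_j(Q)+\varepsilon$. Therefore, for all the indices in (2.5),
$$\Big|\int e_{Q,\alpha}\Delta_{\ell,j}\Big|\lesssim\sqrt{\varepsilon\pi_j(Q)}+\varepsilon.\tag{5.6}$$
We shall also use the inequality
$$\sup_Q|g|\lesssim h^\beta\|g\|_\beta+\max_{|\alpha|\le s}h^{-d}\Big|\int e_{Q,\alpha}\,g\Big|.\tag{5.7}$$
To prove it, replace $g$ by its Taylor polynomial at $x_Q$, rescale $Q$ to the unit cube, and use the equivalence of norms on polynomials of degree at most $s$.

*Step 2: a first bound, without a rate.* Fix $j$. The function $\mu_{\ell,j}$ is a coefficient of $N_\ell/A$, so its Hölder norm is bounded by a constant depending on $j$. The same holds for $\mu'_{\ell,j}$. Use (5.6) and (5.7) with $h\asymp\varepsilon^{1/(2\beta+d)}$. They show that $\|\Delta_{\ell,j}\|_\infty\to0$, uniformly over the pairs of systems under consideration. By (5.5) and dominated convergence, which applies since $q>2$, we get $\sup_{\mathcal C}\mathcal E\to0$ with the same uniformity.

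*Step 3: localization.* Fix $x_0\in\mathcal C$. If $\min(\lambda,\lambda')(x_0)\ge1/4$, then $r(x_0)=r'(x_0)=0$ and there is nothing to prove. Otherwise, Step 2 and the second claim of Lemma 3 give $\max(\lambda,\lambda')(x_0)\le1/4+o(1)$.

The functions $\lambda_m$ and $\lambda'_m$ have a common modulus of continuity. So there is a dyadic cube $U\ni x_0$, whose side does not depend on $n$ or $x_0$, on which
$$\max(\lambda,\lambda')\le2^{-2+\zeta/2}\qquad\text{and}\qquad\lambda\le2^{-\bar k+\zeta/2}.$$
For $k>2$, the second inequality is part of the hypothesis.

On $U$, the coefficients of $1/A$ are nonnegative and are dominated by those of $(1-2^{-\bar k+\zeta/2}z)^{-L}$. With (2.2) and $\kappa<q$, this gives
$$\sup_U\mu_{2,j}\lesssim2^{-j\kappa}.\tag{5.8}$$
Fix $\ell$, and put $D_j=\sup_U|\Delta_{\ell,j}|$ and $E_j=\sup_U|R_{\ell,j}|$. The coefficients of $1/(AA')$ are dominated by those of $(1-2^{-2+\zeta/2}z)^{-2L}$. So (5.4) gives, for every $J$,
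$$\sum_{j\le J}w^jD_j\le(1-2^{-\zeta/2})^{-2L}\sum_{j\le J}w^jE_j\lesssim\sum_{j\le J}4^jE_j.\tag{5.9}$$

*Step 4: a recursive inequality.* Let $Q\subset U$ be a dyadic cube of side $h$ with $h^d\ge1/n$, and let $j\le\log_2n$. We apply (5.7) to $R_{\ell,j}$, using both parts of (5.5).

On $Q$, each $p_i$ with $i\ge1$ equals its Taylor polynomial up to $O(h^\beta)$. For $|\alpha|\le s$, the product of this polynomial with $e_{Q,\alpha}$ is a combination, with bounded coefficients, of the $e_{Q,\alpha'}$ with $|\alpha'|\le2s$. Its integral against $\Delta_{\ell,j-i}$ is therefore controlled by (5.6) and (5.8). The Taylor remainder contributes $O(h^\beta D_{j-i})$ to the last term of (5.7). Taking the maximum over the cubes of side $h$ in $U$, we obtain
$$E_j\lesssim h^\beta2^{-jq}+\Big(\frac{\varepsilon2^{-j\kappa}}{h^d}\Big)^{1/2}+\frac{\varepsilon}{h^d}+h^\beta\sum_{i=1}^{2L}D_{j-i}.\tag{5.10}$$

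*Step 5: choice of scales.* Let $J$ be the largest integer with $2^{\gamma J}\le\varepsilon^{\tau-1}$. For $j\le J$, let $h_j$ be the largest power of two not exceeding $(\varepsilon2^{\gamma j})^{1/(2\beta+d)}$. Then $J\le\log_2n$, $h_j^d\ge1/n$, and $h_j\le\varepsilon^{\tau/(2\beta+d)}\to0$. So (5.10) applies with $h=h_j$.

For this choice, the first two terms of (5.10) have the same order. The third is of order $h_j^{2\beta}2^{-\gamma j}$, which is no larger than the first because $\gamma>q$. Multiply by $4^j$, sum over $j\le J$, and use (5.9):
$$\sum_{j\le J}4^jE_j\lesssim\varepsilon^\rho\sum_{j\le J}2^{\gamma j(\rho-\theta_1)}+\Big(\max_{j\le J}2^{\zeta j}h_j^\beta\Big)\sum_{j\le J}4^jE_j .$$
The maximum is at most $\varepsilon^{\rho\tau-\zeta/\gamma}\le\varepsilon^{\rho\tau/2}$, which tends to zero. The last term can thus be absorbed into the left side.

If $\theta_1>\rho$, the first term on the right is $O(\varepsilon^\rho)$. Otherwise it is at most
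$$(J+1)\,\varepsilon^{\rho\tau+(1-\tau)\theta_1}\lesssim\varepsilon^{\theta_0}.$$
For the remaining indices, (5.5) gives
$$\sum_{j>J}4^jE_j\lesssim2^{-J(q-2)}\lesssim\varepsilon^{(1-\tau)\theta_1}\le\varepsilon^{\theta_0}.$$
Hence $\mathcal E(x_0)\lesssim\varepsilon^\rho+\varepsilon^{\theta_0}$, and Lemma 3 completes the proof. ∎

*End of the proof.* The classes $\mathcal P(L,k)$ increase with $L$, so we may assume $L\ge L_0$. On the event of Lemma 2 we have $\hat L\le L$. The system that defines $\hat r_n$ is then also a system of size $L$ accepted at level $L$. Lemma 4, applied with the true system as the first one, proves Theorem 2.

For Theorem 1, take $k=0$. The condition $q>2+2\beta/d$ says that $\theta>\rho$. Choose $\theta_0=\rho$ and apply the Borel–Cantelli lemma. ∎

### Proof of Proposition 1

For $j\ge1$, the term $c_mt^{k_m}$ of (4.1) contributes $c_{m,\ell}\lambda_m^j$ to $\mu_{\ell,j}$, where
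$$c_{m,\ell}=c_mk_m\int_1^2u^{k_m-\ell-1}\,du.$$
Both $c_{m,\ell}$ and $\lambda_m$ have bounded Hölder norms. After integration by parts, the remainder contributes
$$\omega_{\ell,j}=2^{-\ell}W(2^{1-j},\cdot)-W(2^{-j},\cdot)+\ell\int_1^2u^{-\ell-1}W(2^{-j}u,\cdot)\,du,$$
and $\|\omega_{\ell,j}\|_\beta=O(2^{-jq})$. Hence
$$N_\ell(z)=A(z)\mu_{\ell,0}+\sum_{m=1}^pc_{m,\ell}\lambda_mz\prod_{m'\ne m}(1-\lambda_{m'}z)+A(z)\sum_{j\ge1}\omega_{\ell,j}z^j,$$
which gives (2.2).

Under (a), $A$ is bounded below on $[0,4]$ by a positive constant, and $N_2\ge A\mu_{2,0}$. This gives (2.3).

Under (b), we have $\lambda=\lambda_1$ and $\mu_{2,j}\ge3\lambda_1^j/(8B)$ for all $j\geq0$. So for $0\le z<\min(4,1/\lambda_1)$,
$$N_2(z)\ge\frac3{8B}\prod_{m\ge2}(1-\lambda_mz)\ge\frac3{8B}\big(1-2^{-1/B}\big)^{p-1}.$$
The bound extends to the endpoint by continuity. ∎

### Proof of Theorem 3

In both constructions, $X$ is uniform on $\mathcal C$ and $T\le2$, so **C** holds for large $L$. Censoring with a fixed $G$ cannot increase the Kullback–Leibler divergence $\mathrm{KL}$. It therefore suffices to bound $\mathrm{KL}$ for uncensored data.

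*The bound $n^{-\theta}$.* This construction follows the idea of Hall and Welsh (1984). Put
$$b=n^{-1/(2q-\bar k)},\qquad\eta=b^{\,q-\bar k}.$$
Let $T$ be independent of $X$, and let it put mass $1/2$ uniformly on $(1,2]$. On $(0,1]$, consider the two d.f.s
$$F_0(t)=\tfrac12t^{\bar k},\qquad F_1(t)=\begin{cases}\tfrac12b^{\bar k}(t/b)^{\bar k+\eta},&t\le b,\\ F_0(t),&t>b.\end{cases}$$

Both satisfy the hypotheses of Proposition 1(b) with $p=1$ and a constant $B$ that does not depend on $n$. This is clear for $F_0$. For $F_1$, take $k_1=\bar k+\eta$ and $c_1=b^{-\eta}/2$, which lies in $[1/2,1]$ for large $n$. The density is at least $t^{k_1-1}$. The remainder vanishes for $t\le b$, and for $b<t\le1$,
$$|W(t)|=\tfrac12t^{\bar k}\big((t/b)^\eta-1\big)\le t^{\bar k}\eta\log(t/b)\le\frac{t^q}{q-\bar k}.$$
So both laws belong to $\mathcal P(L,k)$ for large $L$.

Given $T\le b$, the variable $\log(b/T)$ is exponential, with rate $\bar k$ under $F_0$ and $\bar k+\eta$ under $F_1$. Hence
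$$n\,\mathrm{KL}(F_0,F_1)=\frac{nb^{\bar k}}2\Big(\frac\eta{\bar k}-\log\Big(1+\frac\eta{\bar k}\Big)\Big)\le\frac{nb^{\bar k}\eta^2}{16}=\frac1{16}.$$

To compare the two values of $r$, note that under $F_1$,
$$\mathbb E\big[T^{-\ell}\mathbf 1\{T\le b\}\big]=\frac{b^{\bar k-\ell}}2\cdot\frac{\bar k+\eta}{\bar k+\eta-\ell}.$$

- If $\bar k=2$, then $r=0$ under $F_0$. Under $F_1$, we have $\bar r_1\ge1/4$ and $\bar r_2=O(1/\eta)$, so $r$ is at least of order $\eta=b^{q-2}$.
- If $\bar k>2$, both $\bar r_\ell$ stay bounded away from zero and infinity. Passing from $F_0$ to $F_1$ changes $\bar r_\ell$ by an amount of exact order $b^{\bar k-\ell}\eta=b^{q-\ell}$. So $r$ changes by an amount of order $b^{q-2}$.

In both cases the two values of $r$ differ by at least a constant times $b^{q-2}=n^{-\theta}$. By Pinsker's inequality, the two sample laws are within $1/2$ in total variation. Every estimator therefore errs by at least half this difference, with probability at least $1/4$, under one of the two laws.

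*The bound $\varepsilon^\rho$.* This is the classical argument. Given $X=x$, let $T$ be uniform on $(3/2,2]$ with probability $g(x)$, and uniform on $(1,3/2]$ otherwise. Then $r(x)$ is a fractional linear function of $g(x)$, with derivative bounded away from zero on $[0,1]$.

Let $\psi$ be a smooth function supported in $(0,1)^d$, with $0\le\psi\le1$ and $\max\psi=1$. Let $h=c_0\varepsilon^{1/(2\beta+d)}$, and choose $M=\lfloor1/h\rfloor^d$ disjoint cubes of side $h$ in $\mathcal C$, with lower corners $x_1,\dots,x_M$. Take
$$g_0=\tfrac12,\qquad g_i(x)=\tfrac12+\tfrac14h^\beta\psi\big((x-x_i)/h\big),\quad1\le i\le M.$$
These laws belong to $\mathcal P(L,k)$, with $A=1$, for large $L$. Their regression functions are at mutual uniform distance at least $2t_n$, with $t_n\asymp\varepsilon^\rho$. The sample laws $P_i$ satisfy
$$\mathrm{KL}(P_i,P_0)\le nh^{2\beta+d}/4\le(\log M)/16$$
when $c_0$ is small.

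Under these separation and divergence conditions, Theorem 2.5 of Tsybakov (2009) states that every estimator has error at least $t_n$, under one of the $P_i$, with probability at least
$$\frac{\sqrt M}{1+\sqrt M}\Big(\frac78-\frac1{\sqrt{8\log M}}\Big).$$
This exceeds $1/4$ for large $n$. Using whichever construction gives the larger bound proves the theorem. ∎

## References

- Baraud, Y. and Maillard, G. (2025). Estimating a regression function under possible heteroscedastic and heavy-tailed errors. Application to shape-restricted regression. arXiv:2506.00852.
- Ben-Hamou, A. and Guyader, A. (2023). On deviation probabilities in non-parametric regression with heavy-tailed noise. arXiv:2301.10498.
- Bouhadjera, F. and Ould Saïd, E. (2019). On the strong uniform consistency for relative error of the regression function estimator for censoring times series model. arXiv:1910.01964.
- Bouhadjera, F. and Ould Saïd, E. (2020). Nonparametric local linear estimation of the relative error regression function for censorship model. arXiv:2004.02466.
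- Bouhadjera, F., Ould Saïd, E. and Remita, M. R. (2019). Nonparametric relative error estimation of the regression function for censored data. arXiv:1901.09555.
- Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Ann. Statist.* 44, 2695–2725.
- Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* 33, 1380–1403.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607–617.
- Gill, R. D. (1980). *Censoring and Stochastic Integrals.* Mathematical Centre Tracts 124, Amsterdam.
- Goldenshluger, A. and Nemirovski, A. (1997). Adaptive de-noising of signals satisfying differential inequalities. *IEEE Trans. Inform. Theory* 43, 872–889.
- Hall, P. and Welsh, A. H. (1984). Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.* 12, 1079–1084.
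- Johansson, J. (2003). Estimating the mean of heavy-tailed distributions. *Extremes* 6, 91–109.
- Jones, M. C., Park, H., Shin, K.-I., Vines, S. K. and Jeong, S.-O. (2008). Relative error prediction via kernel regression smoothers. *J. Statist. Plann. Inference* 138, 2887–2898.
- Li, Y. and Neykov, M. (2026). Minimaxity in robust nonparametric regression: from heavy-tailed to sub-Gaussian assumptions. arXiv:2611.17744.
- Ma, X. and Wang, J. (2020). Robust inference using inverse probability weighting. *J. Amer. Statist. Assoc.* 115, 1851–1860.
- Maillot, B. and Viallon, V. (2009). Uniform limit laws of the logarithm for nonparametric estimators of the regression function in presence of censored data. *Math. Methods Statist.* 18, 159–184.
- Nemirovski, A. (1985). Nonparametric estimation of smooth regression functions. *Izv. Akad. Nauk SSSR Tekhn. Kibernet.* 3, 50–60.
- Park, H. and Stefanski, L. A. (1998). Relative-error prediction. *Statist. Probab. Lett.* 40, 227–236.
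- Peng, L. (2001). Estimating the mean of a heavy tailed distribution. *Statist. Probab. Lett.* 52, 255–264.
- Shanks, D. (1955). Non-linear transformations of divergent and slowly convergent sequences. *J. Math. and Phys.* 34, 1–42.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10, 1040–1053.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.
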